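\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\title{Difference-in-Differences with Many Events\\ and No Clean Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Double DiD theorem of \citet{Tsai} separates a target event from one confounding event when clean and exactly matched controls exist. I allow $K$ events over $T$ periods, require neither kind of control, and give a necessary and sufficient condition for identifying the target effect. I then determine how often the condition fails in a sample. Under overlap and parallel growth of effects, with arbitrarily dependent event dates, the whole effect path is identified for all but an expected $O(KT\min\{K,T\})$ of the treated units whose target event has a date of its own. This order is exact. It falls to $KT$, and simultaneous events are covered, if the confounders' impact effects are also parallel. In both cases a loss of the same order suffices for unbiased estimation with variance of the oracle order. Clean or matched controls can require a sample exponential in $K$.
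\end{abstract}

Michigan's right-to-work law took effect in March 2013, its Medicaid expansion in April 2014, and a higher minimum wage in September 2014. Which state should be the control for the last of these? With each policy we account for, fewer states are untouched and fewer share Michigan's history. Soon none is left, and we face a \textit{missing control problem}.

This paper solves the problem in the framework of \citet{Tsai}, which builds on \citet{CS}. Tsai's main result, his Theorem 3, is a sufficient condition for identification with two events. Theorem \ref{thm:iff} replaces it with an exact condition for any number of events. Such a condition is useful only if it tends to hold and the resulting comparisons are not too noisy. Theorems \ref{thm:level} and \ref{thm:main}, the main results, show that overlap guarantees both. They give the exact order of the worst-case number of units that must be given up, which does not grow with the sample size. No condition on cohort sizes, ranks, eigenvalues or leverages is imposed.

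The closest other work is by \citet{dCDH} and \citet{NK}. The former compare switchers with groups that have the same other treatments, and can match only a few switchers in their application. For two consecutive treatments they assume common growth of the first effect. The latter uses a similar assumption for recurrent events and proves consistency of sequential imputation under a support requirement. I prove that the needed support is present for most units, even if every unit has its own event history. My estimators combine imputation \citep{BJS}, chaining of one-period changes \citep{BBD} and trimming \citep{CHIM}. Efficiency bounds for one event and a fixed set of cohorts are in \citet{CSX}.

Several tools are also borrowed. Theorem \ref{thm:iff} rests on classical estimability \citep{Searle}. The leave-one-out counting follows sampling lemmas such as those of \citet{KKT} and \citet{Cohen}, and the idea of controlling a spectrum with a barrier is from \citet{BSS}. The random sets of periods in Theorem \ref{thm:main} adapt a device of \citet{DK} for fault-tolerant graphs. One lower bound adapts an argument of \citet{Odlyzko}.

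\section{Setup}

There are $N$ units, $T\ge2$ periods and $K\ge2$ irreversible events. Event $d$ arrives at date $G^d\in\{2,\dots,T,\infty\}$, and $G=(G^1,\dots,G^K)$ is the unit's \textit{cohort}. Event 1 is the target and the others are confounders. A unit is \textit{treated} if $G^1\le T$ and is a \textit{control} otherwise, whatever its confounders. A treated unit is \textit{simultaneous} if $G^d=G^1$ for some $d\ge2$. The set of sampled controls is $\C$.

Let $Y_t(g)$ be the potential outcome under dates $g$, so that $Y_t=Y_t(G)$. Write $\boldsymbol\infty$ for the dates at which no event occurs, and $g^{[d]}$ for $g$ with every date except $g^d$ set to $\infty$. The combined effect and the effect of event $d$ alone are
\[
ATT(g,t)=\E[Y_t(g)-Y_t(\boldsymbol\infty)\mid G=g],\quad
ATT^d(g,t)=\E[Y_t(g^{[d]})-Y_t(\boldsymbol\infty)\mid G=g].
\]
The goal is $ATT^1$. Let $\Delta$ denote the change from $t-1$ to $t$. Put $\mu_t(g)=\E[\Delta Y_t\mid G=g]$ and $u_i=(\Delta Y_{it}-\mu_t(G_i))_{t=2}^T$. The next three assumptions are maintained throughout.

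\begin{assumption}[Sampling]\label{a:iid}
Units are i.i.d., and outcomes have finite second moments.
\end{assumption}

\begin{assumption}[No Anticipation and Parallel Trends]\label{a:pt}
$ATT^d(g,t)=0$ for $t<g^d$, and $\E[\Delta Y_t(\boldsymbol\infty)\mid G]=\lambda_t$ for constants $\lambda_t$.
\end{assumption}

\begin{assumption}[Additive Effects]\label{a:add}
$ATT(g,t)=\sum_d ATT^d(g,t)$.
\end{assumption}

\noindent Together they give
\begin{equation}\label{eq:mu}
\mu_t(g)=\lambda_t+\sum_{d=1}^K\Delta ATT^d(g,t).
\end{equation}
To separate the terms I use one of two alternatives, in which the $\beta^d_t(\cdot)$ are unknown functions.

\begin{assumption}[Parallel Effect Growth]\label{a:growth}
$\Delta ATT^d(g,t)=\beta^d_t(g^d)$ for $d\ge1$ and $t>g^d$.
\end{assumption}

\begin{assumption}[Parallel Confounding Effects]\label{a:level}
$\Delta ATT^d(g,t)=\beta^d_t(g^d)$ for $d\ge2$ and $t\ge g^d$.
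\end{assumption}

\noindent Assumption \ref{a:growth} leaves every impact effect $ATT^d(g,g^d)$ free. It is Tsai's parallel treatment effects assumption in first differences. His Assumption 7 is written relative to cohorts not yet exposed to the other event, and implies Assumption \ref{a:growth} when those cohorts exist. I impose the parallelism whether or not they exist. Assumption \ref{a:level} also restricts the confounders' impact effects, but leaves the target effect entirely free. As displayed, Tsai's Assumption 7 contains such an impact restriction (take $g^1\le g^2=t$), although his proof does not use it.

Finally, the counting results need overlap.

\begin{assumption}[Overlap]\label{a:overlap}
$P(G^1=\infty\mid G^2,\dots,G^K)\ge\epsilon$ for some $\epsilon\in(0,1)$.
\end{assumption}

\begin{assumption}[Dispersed Confounding]\label{a:disp}
For some $\eta\in(0,1]$, $P(G^d\ne t\text{ for all }d\ge2\mid G^1=a)\ge\eta$ whenever $a<t\le T$ and $P(G^1=a)>0$.
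\end{assumption}

\noindent Assumption \ref{a:disp} only prevents nearly all units with a given target date from meeting a confounder in the same period. Every unit may be confounded eventually.

Let $r$, with $1\le r<\min\{K,T\}$, bound the number of distinct periods in which a unit meets a confounder. The choice $r=\min\{K,T\}-1$ is always valid. I write
\[
\rho=(1-\epsilon)/\epsilon,\qquad p=1+(K-1)(T-1).
\]
Note that $\max\{K,T,KT/2\}\le p\le K(T-1)$.

\section{Identification}

\subsection{The Missing Control Problem}

For $K=2$ and $g^1\neq g^2$, Double DiD identifies $ATT^1(g,t)$ from two comparison groups. One has met neither event by $t$. The other shares the date of the earlier event of $g$ and has not met the other event by $t$. For $K>2$, Tsai suggests pooling the confounders into one event dated at the first of them.

Pooling does not preserve parallel effects. Take the cohorts $g=(4,2,3)$, $(\infty,2,\infty)$, $(\infty,\infty,3)$ and $\boldsymbol\infty$. In period 4, pooled Double DiD compares the first two and returns $ATT^1(g,4)+\beta_4^3(3)$. Yet the effect is identified:
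\[
ATT^1(g,4)=\mu_4(g)-\mu_4(\infty,2,\infty)-\mu_4(\infty,\infty,3)+\mu_4(\boldsymbol\infty).
\]

To find all such comparisons, let $\mathcal S$ be a set of cohorts in the support of $G$. A parameter is \textit{identified from $\mathcal S$} if the assumptions and the laws of $(Y_1,\dots,Y_T)$ given $G=h$, $h\in\mathcal S$, determine it. With $\mathcal S$ the whole support, this is the usual notion. With $\mathcal S$ the set of sampled cohorts, it is necessary for unbiased estimation given the event dates.

Take unit vectors $\ev_0$ and $\ev_{d,a}$, for $1\le d\le K$ and $2\le a\le T$, and define
\[
x_t(g)=\ev_0+\sum_{d\ge2:\ g^d\le t}\ev_{d,g^d},\qquad
z_t(g)=x_t(g)+\one\{g^1<t\}\,\ev_{1,g^1}.
\]
The $x_t(g)$ use $p$ coordinates, and I regard $x_i=x_T(G_i)$ as a vector in $\mathbb R^p$. A cohort is \textit{quiet} at $t$ if none of its $K$ dates equals $t$. Let $V_t=\spn\{z_t(h):h\in\mathcal S\text{ is quiet at }t\}$.

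\begin{theorem}\label{thm:iff}
Let $g\in\mathcal S$ and $g^1\le t\le T$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a:growth}, $ATT^1(g,t)$ is identified from $\mathcal S$ if and only if
\[
z_{g^1}(g)\in V_{g^1}\quad\text{and}\quad \ev_{1,g^1}\in V_s\ \text{ for all } g^1<s\le t.
\]
\item[(b)] Under Assumption \ref{a:level}, it is identified from $\mathcal S$ if and only if
\[
x_t(g)\in\spn\{x_t(h):h\in\mathcal S,\ h^1>t\}.
\]
\end{enumerate}
When the relevant condition fails, every real value is compatible with the data.
\end{theorem}

\noindent Appendix \ref{app} contains the proofs. Every case of Tsai's theorem passes test (a). If $g^1<g^2$, his two comparison cohorts are quiet at each $s\in(g^1,t]$, their vectors $z_s$ differ by $\ev_{1,g^1}$, and the clean one has the same $z_{g^1}$ as $g$. If $g^1>g^2$, then $g$ and its matched cohort play these roles, and no clean cohort is needed. Tsai's theorem starts from combined effects recovered in a first stage, possibly with covariates. The sufficiency proofs apply there too, with $\Delta ATT$ in place of $\mu_t$ and $\lambda_t=0$.

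The gain is strict already for $K=2$. Let $\mathcal S=\{(2,4),(2,5),(3,4),(3,\infty),(\infty,\infty)\}$. Double DiD follows cohort $(2,4)$ only to period 4. Theorem \ref{thm:iff} follows it to period $T$, because for $s\ge5$,
\[
\beta^1_s(2)=\mu_s(2,4)-\mu_s(3,4)+\mu_s(3,\infty)-\mu_s(\infty,\infty).
\]
The theorem also settles simultaneous events, which Tsai excludes. They always fail test (a), since every coordinate dated $g^1$ vanishes on $V_{g^1}$. They pose no special difficulty in (b).

\subsection{DiD with Confounded Controls}

A vector can lie in the span of the controls and still need enormous weights. The next lemma shows that deleting a few treated units removes this problem for all the others at once. Here $\preceq$ is the positive semidefinite order.

\begin{lemma}\label{lem:trim}
Fix $x_1,\dots,x_n\in\mathbb R^p$. Let each index independently be a control, with probability at least $\epsilon$, or else treated. Let $\gamma>0$ and $L=(1+\gamma)^2\rho$. From the vectors and labels one can select a set $R$ of treated indices that always satisfies
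\begin{equation}\label{eq:dom}
\sum_{i\in R}x_ix_i'\preceq L\sum_{j\ \mathrm{control}}x_jx_j'
\end{equation}
and omits at most $(1+1/\gamma)^2p/\epsilon$ treated indices in expectation.
\end{lemma}

\noindent The set comes from one convex program. The reweighting lemma of \citet{Cohen}, combined with matrix concentration, gives a statement of this type with order $p\log p$ deletions. \citet{Goel} filter a sample to obtain a related inequality against a reference distribution whose moments can be estimated. Lemma \ref{lem:trim} holds for arbitrary vectors and loses no logarithm, which is what makes the orders below exact.

Given a set $R$ of treated units and estimates $\hat\delta_{it}$ of $\Delta ATT^1(G_i,t)$, consider weights $w_i=(w_{i2},\dots,w_{iT})'$ that depend only on the sampled event dates, with $w_{it}=0$ for $t<G^1_i$. Put
\[
\theta_w=\sum_{i\in R}\sum_t w_{it}\,\Delta ATT^1(G_i,t),\qquad
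\hat\theta_w=\sum_{i\in R}\sum_t w_{it}\,\hat\delta_{it}.
\]
Every weighted sum of the effects $ATT^1(G_i,t)$, $i\in R$, has this form. An oracle who knows the trend and all confounding effects can subtract them from $\Delta Y_{it}$. Its variance is $\sum_{i\in R} w_i'\Omega w_i$ when $\Var(u_i\mid G_i)=\Omega$.

\begin{theorem}\label{thm:level}
Let Assumptions \ref{a:level} and \ref{a:overlap} hold. Let $U$ count the treated units $i$ for which some $ATT^1(G_i,t)$ is not identified from the sampled cohorts.
\begin{enumerate}
\item[(i)] $\E U\le\rho p$.
\item[(ii)] The supremum of $\E U$ over $N$ and laws of $G$ satisfying Assumption \ref{a:overlap} is at least $\rho p/21$. It is $(1-o(1))\rho p$ as $K\to\infty$, uniformly in $T$ and $\epsilon$.
\item[(iii)] The set $R$ of Lemma \ref{lem:trim} omits at most $(1+1/\gamma)^2p/\epsilon$ treated units in expectation. Let
\begin{equation}\label{eq:imp}
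\hat\delta_{it}=\Delta Y_{it}-x_i'\Big(\sum_{j\in\C}x_jx_j'\Big)^{+}\sum_{j\in\C}x_j\Delta Y_{jt},
\end{equation}
where $+$ is the pseudoinverse. Given the event dates, every $\hat\theta_w$ is unbiased. If $\Var(u_i\mid G_i)\preceq\Omega$ for all $i$, its conditional variance is at most $(1+\gamma)^2\epsilon^{-1}\sum_{i\in R}w_i'\Omega w_i$.
\end{enumerate}
\end{theorem}

\noindent The factor $1/\epsilon$ is already paid by the ordinary two-period DiD with a control share of $\epsilon$ and equal variances. With small $\gamma$, the bound for any number of confounders is therefore almost the same as with none.

\subsection{Chained DiD and Parallel Effect Growth}

Assumption \ref{a:growth} is the harder case. When impact effects are free, a unit's outcome change is uninformative about the target in any period in which it meets a confounder. The usable controls thus change every period, and one gap breaks the path of a treated unit. Applying Lemma \ref{lem:trim} period by period would bound the loss by order $Tp$. The true order is $rp$.

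\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:growth}, \ref{a:overlap} and \ref{a:disp} hold. There are a set $R$ of non-simultaneous treated units, selected from the event dates alone, and linear estimates $\hat\delta_{it}$ with properties (i) and (ii).
\begin{enumerate}
\item[(i)] For all $i\in R$ and all $t$, $ATT^1(G_i,t)$ is identified from the sampled cohorts. The expected number of non-simultaneous treated units outside $R$ is at most
\[
250\,\frac{rp}{\epsilon\eta}.
\]
\item[(ii)] Given the event dates, every $\hat\theta_w$ is unbiased. If $\Var(u_i\mid G_i)\preceq\sigma^2I$ for all $i$, its conditional variance is at most $64\,\sigma^2(\epsilon\eta)^{-1}\sum_{i\in R}|w_i|^2$.
\item[(iii)] Conversely, let $T\ge3$ and $N\ge rp/\epsilon$. Some law of $G$ obeys the bound $r$ and Assumptions \ref{a:overlap} and \ref{a:disp} with $\eta=1/2$, yet gives in expectation at least $\rho rp/48$ non-simultaneous treated units whose effect is identified from the sampled cohorts at no horizon.
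\end{enumerate}
\end{theorem}

\noindent For $\epsilon\le1/2$ and fixed $\eta\le1/2$, the worst-case loss is therefore of exact order $rKT/\epsilon$. With no limit on events per unit, this is $KT\min\{K,T\}/\epsilon$. Relative to Theorem \ref{thm:level}, free impact effects cost a factor of order $r$.

The estimates use additivity only in first differences, and only in periods in which the unit meets no confounder. So (i) and (ii) remain true if each arriving confounder adds an arbitrary, cohort-specific, permanent interaction with the earlier events.

\section{Aggregation, Estimation, and Inference}

The two theorems cover any aggregate over retained units. Because few units are dropped, they also cover the population event study. Fix a horizon $e\ge0$. Call a unit \textit{eligible} if it is non-simultaneous and $G^1+e\le T$, and let
\[
\theta_e=\E[ATT^1(G,G^1+e)\mid\text{eligible}].
\]

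Cohorts may be singletons, so within-cohort variances are unavailable. I instead split the sample, in the spirit of \citet{IM}, into $J$ blocks of $n=N/J$ units and apply Theorem \ref{thm:main} in each. Let $n_j$ count the retained eligible units of block $j$, and let $S_j$ be the sum of their estimated horizon-$e$ effects. Put
\[
\hat\theta_e=\frac{\sum_jS_j}{\sum_jn_j},\qquad
\widehat{se}=\frac{\big\{\sum_j(S_j-n_j\hat\theta_e)^2\big\}^{1/2}}{\sum_jn_j}.
\]

\begin{corollary}\label{cor:clt}
Let the assumptions of Theorem \ref{thm:main} hold along a sequence of models with $N\to\infty$ and $\epsilon,\eta,e$ fixed. For constants $c,C>0$, suppose that $P(\text{eligible})\ge c$, that $|ATT^1(G,G^1+e)|\le C$ for eligible units, and that $\E[(v'u)^2\mid G]\ge c|v|^2$ and $\E[(v'u)^4\mid G]\le C|v|^4$ for all $v$. If $J\to\infty$ and $Jrp=o(\sqrt N)$, then $(\hat\theta_e-\theta_e)/\widehat{se}$ is asymptotically standard normal.
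\end{corollary}

\noindent The same proof applies under Theorem \ref{thm:level} with $\gamma=1$. Simultaneous units can then be made eligible, and $Jp=o(\sqrt N)$ suffices.

\section{Application: Independently Timed Policies}

A simple design shows the size of the gain. Let $K\le T$. Let $G^1,\dots,G^K$ be independent, with $P(G^1=\infty)=1/2$ and each confounder uniform on its $T$ possible dates.

Fix $t\ge T/2+1$. Every confounding history through $t$, including the empty one, has probability at most $\{(T-t+1)/T\}^{K-1}\le2^{1-K}$. So the sample contains a clean control with probability at most $N2^{1-K}$. The same bound applies to the probability that a given unit has a match on its confounding history.

On the other hand, Assumption \ref{a:disp} holds with $\eta=1/3$, since $(1-1/T)^{K-1}\ge1/3$. For the same reason, at least $N/6$ units are treated and non-simultaneous in expectation. Theorem \ref{thm:main} loses $O(K^2T)$ of them.

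Now let $K=T\to\infty$ with $T^3\ll N\ll2^T$. With probability tending to one, Double DiD yields no effect in the second half of the panel, and exact matching covers a vanishing share of units there. Theorem \ref{thm:main} yields the entire path for a share of the non-simultaneous treated units that tends to one.

\section{Discussion}

Under parallel treatment effects, confounded units can replace clean and matched controls. I have characterized when they do and found the exact order of the worst-case loss when they do not. Some questions remain. The constants in Theorem \ref{thm:main} are not optimized, and I have not shown that its dependence on $\eta$ is sharp. In a panel as small as the U.S. states, one should check Theorem \ref{thm:iff} directly. The estimators also need not be efficient in a given design. Finally, interactions that keep changing between events would need further restrictions.

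\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:iff}}

\textit{Sufficiency in (a).} Put $\alpha_s=\lambda_s\ev_0+\sum_{d\ge1}\sum_{a<s}\beta^d_s(a)\ev_{d,a}$. By \eqref{eq:mu}, $\mu_s(h)=z_s(h)'\alpha_s$ if $h$ is quiet at $s$. Hence $v'\alpha_s$ is identified for $v\in V_s$. The condition $z_{g^1}(g)\in V_{g^1}$ forces $g$ to be non-simultaneous, so
\[
ATT^1(g,t)=\mu_{g^1}(g)-z_{g^1}(g)'\alpha_{g^1}+\sum_{s=g^1+1}^t\ev_{1,g^1}'\alpha_s .
\]
Every term is identified.

\textit{Sufficiency in (b).} Put $\beta_s=\lambda_s\ev_0+\sum_{d\ge2}\sum_{a\le s}\beta^d_s(a)\ev_{d,a}$. For $s\le t$,
\begin{equation}\label{eq:lin}
\mu_s(h)=x_t(h)'\beta_s+\Delta ATT^1(h,s).
\end{equation}
If $x_t(g)=\sum_hc_hx_t(h)$ over cohorts with $h^1>t$, then $\Delta ATT^1(g,s)=\mu_s(g)-\sum_hc_h\mu_s(h)$. Sum over $g^1\le s\le t$.

\textit{Necessity.} Fix a period $s$, a number $\zeta^0$, and numbers $\zeta^d(h)$ that vanish when $h^d>s$. For every date vector $f$ and period $t'$, add
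\[
\one\{t'\ge s\}\Big(\zeta^0+\sum_{d:\ f^d\le s}\zeta^d(G)\Big)
\]
to $Y_{t'}(f)$. This adds $\zeta^0$ to $\lambda_s$ and $\zeta^d(h)$ to $\Delta ATT^d(h,s)$. It changes no other increment and preserves Assumptions \ref{a:iid}--\ref{a:add}. The observed outcomes of cohort $h$ are unchanged if
\begin{equation}\label{eq:zero}
\zeta^0+\textstyle\sum_d\zeta^d(h)=0.
\end{equation}
It suffices to find such a perturbation with $s\le t$ and $\zeta^1(g)\ne0$ that satisfies \eqref{eq:zero} on $\mathcal S$ and preserves Assumption \ref{a:growth} or \ref{a:level}. Its multiples then give $ATT^1(g,t)$ every real value. Unspecified $\zeta$'s are zero below.

For (a), first suppose $g^d=g^1$ with $d\ge2$. Take $s=g^1$ and $\zeta^1(g)=-\zeta^d(g)=1$. Only impact effects change, and these are free.

Otherwise, let $s$ be a period at which the condition fails. Choose $b\perp V_s$ that is not orthogonal to the vector tested at $s$. Set $\zeta^0=b_0$, and $\zeta^d(h)=b_{d,h^d}$ when $h^d<s$. Then \eqref{eq:zero} holds for quiet $h\in\mathcal S$. Each non-quiet $h$ has an event dated $s$, and I choose the shift of one such event to satisfy \eqref{eq:zero}. Assumption \ref{a:growth} is preserved. If $s=g^1$, then $\zeta^1(g)=-z_s(g)'b\ne0$. If $s>g^1$, then $\zeta^1(g)=b_{1,g^1}\ne0$.

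For (b), choose $b$ orthogonal to the span with $x_t(g)'b\ne0$. Take $s=t$, $\zeta^0=b_0$, $\zeta^d(h)=b_{d,h^d}$ for $d\ge2$ and $h^d\le t$, and $\zeta^1(h)=-x_t(h)'b$ for $h^1\le t$. This meets all the requirements. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:trim}}

\textit{Selection.} There are finitely many labelings and sets $R$. So we can fix $\delta>0$, depending only on the vectors and $L$, such that \eqref{eq:dom} holds whenever it holds with $\delta I$ added on the right. Put $c=\gamma/(1+L)$ and $M(a)=\delta I+\sum_ja_jx_jx_j'$. Maximize
\[
\log\det M(a)-c\sum_ja_j
\]
subject to $M(a)\succ0$, $a_j=L$ for controls, and $a_j\in[-1,0]$ for treated indices. A maximizer exists: the problem is feasible, the box is compact, and the objective tends to $-\infty$ as $M(a)$ becomes singular. Fix one maximizer for each labeling. Write $M=M(a)$ and $\ell_j=x_j'M^{-1}x_j$.

The derivative in $a_j$ is $\ell_j-c$. So for treated $j$,
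\begin{equation}\label{eq:foc}
(\ell_j-c)(y-a_j)\le0\quad\text{for all }y\in[-1,0].
\end{equation}
Thus $a_j=-1$ if $\ell_j<c$, and $a_j=0$ if $\ell_j>c$. Let $R$ consist of the treated $j$ with $\ell_j<c$. Then $M\succ0$ and the choice of $\delta$ give \eqref{eq:dom}. Also $-a_j\ell_j\le\min\{\ell_j,c\}$ for treated $j$. Since $p=\tr(M^{-1}M)\ge\sum_ja_j\ell_j$,
\begin{equation}\label{eq:trace}
p\ge L\sum_{j\ \mathrm{control}}\ell_j-\sum_{j\ \mathrm{treated}}\min\{\ell_j,c\}.
\end{equation}

\textit{Changing one label.} Fix $i$ and all other labels. Let $a,M,\ell$ be the solution when $i$ is treated, and $\tilde a,\tilde M,\tilde\ell$ the solution when $i$ is a control. I claim that
\begin{equation}\label{eq:stab}
\tilde\ell_i\ge\frac{\ell_i}{1+(1+L)\ell_i}\ge\frac{\min\{\ell_i,c\}}{1+\gamma}.
\end{equation}
The second inequality holds because the middle term increases in $\ell_i$ and $(1+L)c=\gamma$. For the first, we may assume $x_i\ne0$ and $\kappa=\tilde\ell_i/\ell_i<1$.

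For treated $j\neq i$, adding \eqref{eq:foc} at the two solutions gives $(\ell_j-\tilde\ell_j)(\tilde a_j-a_j)\le0$. For controls $j\ne i$, $\tilde a_j=a_j$. Hence
\[
\tr[(M^{-1}-\tilde M^{-1})(\tilde M-M)]=\sum_j(\ell_j-\tilde\ell_j)(\tilde a_j-a_j)\le(1+L)\ell_i(1-\kappa).
\]
The left side equals $\sum_k(1-\nu_k)^2/\nu_k$, where the $\nu_k>0$ are the eigenvalues of $M^{1/2}\tilde M^{-1}M^{1/2}$. The Rayleigh quotient of this matrix at $M^{-1/2}x_i$ is $\kappa$, so some $\nu_k\le\kappa$. As $(1-\nu)^2/\nu$ decreases on $(0,1]$, the left side is at least $(1-\kappa)^2/\kappa$. Therefore $1/\kappa\le1+(1+L)\ell_i$, proving \eqref{eq:stab}.

\textit{Counting.} Let $\pi_i$ be the probability that $i$ is treated, so $\rho(1-\pi_i)\ge\pi_i$. By independence and \eqref{eq:stab}, the contribution of $i$ to the right side of \eqref{eq:trace} has mean, given the other labels,
\[
(1-\pi_i)L\tilde\ell_i-\pi_i\min\{\ell_i,c\}\ge\gamma\pi_i\min\{\ell_i,c\}.
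\]
So $p\ge\gamma\,\E\sum_{i\ \mathrm{treated}}\min\{\ell_i,c\}$. Each omitted treated index contributes $c$ to this sum. Their expected number is thus at most $p/(\gamma c)=(1+L)p/\gamma^2$. Finally, $1+L\le(1+\gamma)^2/\epsilon$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:level}}

Given all confounder dates, the $x_i$ are fixed, and units are independently treated with probabilities $\pi_i\le\rho(1-\pi_i)$.

\textit{Part (i).} Let $I_i$ indicate that $x_i\notin\spn\{x_j:j\in\C,\ j\ne i\}$. Given the confounder dates, $I_i$ is independent of the label of $i$. Each $x_t$ is a coordinate projection of $x_T$, so Theorem \ref{thm:iff}(b) gives $U\le\sum_{i\notin\C}I_i$. The controls with $I_i=1$ have linearly independent vectors. Hence $\E U\le\rho\,\E\sum_{i\in\C}I_i\le\rho p$.

\textit{Part (ii).} Let all dates be independent and each confounder uniform on its $T$ dates. Let $G^1=\infty$ with probability $\epsilon$, and $G^1=T$ otherwise.

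\begin{claim}\label{cl:odl}
For any subspace $V\subseteq\mathbb R^p$, $P(x_i\in V)\le\exp\{-(p-\dim V)/T\}$.
\end{claim}

\noindent Proof: Order the coordinates with the constant first and then in blocks by event. Call a coordinate forced if, on $V$, it is a linear function of the earlier ones. Exactly $p-\dim V$ coordinates are forced. If the constant is forced, the probability is zero. Otherwise let block $d$ contain $f_d$ forced coordinates. Given the earlier blocks, their equations define an affine subspace of $\mathbb R^{T-1}$ of dimension $T-1-f_d$. The $T$ equally likely values of the block are affinely independent, so at most $T-f_d$ lie in it. The probability is at most $\prod_d(1-f_d/T)$, which proves the claim.

Let $n_0$ be binomial with parameters $N-1$ and $\epsilon$. Theorem \ref{thm:iff}(b) and Claim \ref{cl:odl} give, for $0<y<p$,
\[
\E U\ge N(1-\epsilon)\,P(n_0\le p-y)\,\{1-\exp(-y/T)\}.
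\]
Take $N-1=\lfloor p/(4\epsilon)\rfloor$ and $y=p/2$. By Markov's inequality and $p\ge T$, we get $\E U\ge\rho p\{1-\exp(-1/2)\}/8\ge\rho p/21$. Next take $\xi=K^{-1/3}$, $N-1=\lfloor(1-\xi)p/\epsilon\rfloor$ and $y=\xi p/2$. Chebyshev's inequality, $p\ge K$ and $p/T\ge K/2$ give, for $K>64$,
\[
\E U\ge\rho p\,(1-\xi)(1-4\xi)\{1-\exp(-\xi K/4)\}=(1-o(1))\rho p.
\]

\textit{Part (iii).} The count is Lemma \ref{lem:trim}. The rest uses the following fact.

\begin{claim}\label{cl:H}
If $X_1'X_1\preceq L\Sigma$ with $\Sigma=X_0'X_0$, then $H=X_1\Sigma^+X_0'$ satisfies $HX_0=X_1$ and $\|H\|_{\mathrm{op}}^2\le L$.
\end{claim}

\noindent Proof: $X_1$ vanishes on the kernel of $\Sigma$, so $X_1\Sigma^+\Sigma=X_1$. Also $H'H\preceq LX_0\Sigma^+X_0'\preceq LI$.

Apply the claim to the matrices with rows $x_i'$, $i\in R$, and $x_j'$, $j\in\C$. By \eqref{eq:lin} with $t=T$, the terms in $\beta_s$ cancel, leaving
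\[
\hat\theta_w-\theta_w=\sum_{i\in R}w_i'u_i-\sum_{j\in\C}\Big(\sum_{i\in R}H_{ij}w_i\Big)'u_j .
\]
Given the dates, the $u_i$ are independent with mean zero. Let $W$ have rows $w_i'$. In Frobenius norms, the variance is at most
\[
\|W\Omega^{1/2}\|_F^2+\|H'W\Omega^{1/2}\|_F^2\le(1+L)\sum_{i\in R}w_i'\Omega w_i ,
\]
and $1+L\le(1+\gamma)^2/\epsilon$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

Let $Q_t$ be the set of units that meet no confounder in period $t$. For $A\subseteq\{2,\dots,T\}$, let $Q_A=\bigcap_{t\in A}Q_t$. These sets depend only on confounder dates.

\textit{Step 1: one deletion for all periods.} For each $A$, apply Lemma \ref{lem:trim} to the units of $Q_A$ with $\gamma=1$, so that $L=4\rho$. This splits the treated units of $Q_A$ into a retained set $R_A$ and a dropped set $D_A$, with $\E|D_A|\le4p/\epsilon$.

Let $P_A$ be a distribution on sets $A$ under which periods are included pairwise independently, with a common probability $q\in[1/(3r),1/(2r)]$.\footnote{Independent inclusion works. So does $A=\{t:(at+b)\bmod m<\lfloor m/(2r)\rfloor\}$, with $m\in[4T,8T]$ prime and $a,b$ independent and uniform modulo $m$. This standard choice needs only $O(T^2)$ convex programs.} Call a treated unit $i$ \textit{bad} if $P_A(i\in D_A)>q/4$, and \textit{good} otherwise. This is a function of the event dates. The number $B$ of bad units is at most $4/q$ times the $P_A$-average of $|D_A|$, so
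\begin{equation}\label{eq:bad}
\E B\le48\,rp/\epsilon.
\end{equation}

Let $i\in Q_t$ be good. It meets confounders in at most $r$ periods, none equal to $t$. Hence $P_A(i\in Q_A\mid t\in A)\ge1-rq\ge1/2$. Also $P_A(i\in D_A\mid t\in A)\le1/4$. So $P_A(i\in R_A\mid t\in A)\ge1/4$. When $t\in A$ we have $Q_A\subseteq Q_t$, and \eqref{eq:dom} gives $\sum_{i\in R_A}x_ix_i'\preceq L\sum_{j\in\C\cap Q_t}x_jx_j'$. Averaging over $A$ given $t\in A$ yields, for every $t$,
\begin{equation}\label{eq:allt}
\sum_{\text{good }i\in Q_t}x_ix_i'\preceq4L\sum_{j\in\C\cap Q_t}x_jx_j'.
\end{equation}

\textit{Step 2: one-period estimates.} For good $i\in Q_t$, let $\tilde\delta_{it}$ be \eqref{eq:imp} with $\C\cap Q_t$ in place of $\C$. By \eqref{eq:mu} and Assumption \ref{a:growth}, $\mu_t(G_i)-\Delta ATT^1(G_i,t)$ is a common linear function of $x_i$ on $Q_t$. By \eqref{eq:allt} and Claim \ref{cl:H},
\begin{equation}\label{eq:tilde}
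\tilde\delta_{it}=\Delta ATT^1(G_i,t)+u_{it}-\sum_{j\in\C\cap Q_t}H^t_{ij}u_{jt},\qquad1+\|H^t\|_{\mathrm{op}}^2\le1+4L\le16/\epsilon.
\end{equation}

\textit{Step 3: bridging the gaps.} Let $N_a$ count the units with target date $a\le T$, and let $n_{at}$ count the good ones in $Q_t$. Call $a$ \textit{usable} if $n_{at}\ge\eta N_a/4$ for all $t>a$. Let $R$ consist of the good, non-simultaneous units with a usable target date.

For $i\in R$ with $G_i^1=a$, set $\hat\delta_{ia}=\tilde\delta_{ia}$, which is defined because $i\in Q_a$. For $t>a$, let $\hat\delta_{it}$ be the average of $\tilde\delta_{jt}$ over the $n_{at}$ good units $j\in Q_t$ with target date $a$. Each has conditional mean $\beta^1_t(a)=\Delta ATT^1(G_i,t)$. So all $\hat\delta_{it}$ are unbiased given the dates. Their conditional means are known linear combinations of the $\mu_t$ of sampled cohorts, which proves identification.

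\textit{Step 4: variance.} Write $\hat\theta_w=\sum_t\sum_jb_{jt}\tilde\delta_{jt}$. For $j\in R$ with $G^1_j=t$, $b_{jt}=w_{jt}$. For usable $a<t$, the $n_{at}$ good units in $Q_t$ share the total weight $\sum_{i\in R:G^1_i=a}w_{it}$ equally. All other coefficients are zero. By Cauchy--Schwarz and $N_a/n_{at}\le4/\eta$, we have $\sum_jb_{jt}^2\le(4/\eta)\sum_{i\in R}w_{it}^2$. With \eqref{eq:tilde}, this gives vectors $v_i$, depending only on dates, such that
\begin{equation}\label{eq:v}
\hat\theta_w-\theta_w=\sum_{i=1}^Nv_i'u_i,\qquad\sum_{i=1}^N|v_i|^2\le\frac{64}{\epsilon\eta}\sum_{i\in R}|w_i|^2.
\end{equation}
Independence across units proves (ii).

\textit{Step 5: counting.} If $a$ is not usable, then either more than $\eta N_a/4$ of its units are bad, or fewer than $\eta N_a/2$ of them lie in $Q_t$ for some $t>a$. Dates of the first kind contain at most $4B/\eta$ units in total.

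For the second kind, let $q_{at}=P(i\notin Q_t\mid G_i^1=a)$. Then $1-q_{at}\ge\eta$ for $t>a$, and $\sum_tq_{at}\le r$. Given $N_a\ge1$, the number of these units in $Q_t$ is binomial with mean $N_a(1-q_{at})$. By Chebyshev's inequality, it is below $\eta N_a/2$ with probability at most $4q_{at}/(\eta N_a)$. Multiply by $N_a$ and sum over $t$ and $a$. Dates of the second kind contain at most $4rT/\eta\le4rp/\eta$ units in expectation.

By \eqref{eq:bad}, the total expected loss is at most $(48+192+4)rp/(\epsilon\eta)$. This proves (i).

\textit{Step 6: the lower bound.} Let $k=\min\{r,\lfloor K/2\rfloor,\lfloor(T-1)/2\rfloor\}$. Since $T\ge3$ and $r<\min\{K,T\}$, we have $k\ge r/3$. Call the last $k$ periods late and periods $2,\dots,T-k$ early.

A \textit{cell} is a triple $(s,d,a)$ with $s$ late, $k<d\le K$ and $a$ early. In this cell, event $d$ occurs at $a$, events $2,\dots,k$ occupy the $k-1$ late periods other than $s$, and no other confounder occurs. Each unit thus meets confounders in $k\le r$ periods. The number of cells is $F=k(K-k)(T-1-k)$, and
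\[
rp/12\le(r/3)(K/2)\{(T-1)/2\}\le F\le rp.
\]

Give each cell probability $1/(2\epsilon N)$. The total is at most $1/2$ because $N\ge rp/\epsilon$. In cell $(s,d,a)$, let $G^1=\infty$ with probability $\epsilon$ and $G^1=s$ otherwise. Put the remaining mass on units without confounders. Their target date is $\infty$ with probability $\epsilon$ and is otherwise uniform on the late periods. Assumption \ref{a:overlap} holds. At least half the mass at each target date is unconfounded, so Assumption \ref{a:disp} holds with $\eta=1/2$. No unit is simultaneous.

Consider a treated unit in cell $(s,d,a)$. A unit with $G^d=a$ belongs to some cell $(s',d,a)$. If $s'\ne s$, it meets a confounder at $s$. If $s'=s$ and it is treated, it meets the target at $s$. So it is quiet at $s$ only if it is a control in the same cell. If no such control is sampled, coordinate $(d,a)$ vanishes on $V_s$ but not on the treated unit's $z_s$. By Theorem \ref{thm:iff}(a), the unit's effect is then identified at no horizon. This has probability $\{1-1/(2N)\}^{N-1}\ge1/2$. The expected number of such units is at least
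\[
NF\cdot\frac{1-\epsilon}{2\epsilon N}\cdot\frac12=\frac{\rho F}{4}\ge\frac{\rho rp}{48},
\]
which proves (iii). \hfill$\square$

\subsection{Proof of Corollary \ref{cor:clt}}

Constants $c,C>0$ may change between lines. Put $\tau_i=ATT^1(G_i,G_i^1+e)$. By \eqref{eq:v}, $S_j-n_j\theta_e=Z_j-B_j$, where, with sums taken within block $j$,
\[
Z_j=\sum_{i\text{ eligible}}(\tau_i-\theta_e)+\sum_iv_i'u_i,\qquad
B_j=\sum_{i\text{ eligible, dropped}}(\tau_i-\theta_e).
\]
Theorem \ref{thm:main}(i) gives $\sum_j|B_j|=O_P(Jrp)=o_P(\sqrt N)$. Since $rp=o(n)$, it also gives $\E n_j\ge cn$ for large $N$, and $\sum_jn_j\ge cN$ with probability tending to one.

Each retained eligible unit has coefficient one on its own impact-period error. With \eqref{eq:v}, this gives $n_j\le\sum_i|v_i|^2\le Cn$. The first sum in $Z_j$ is a sum of $n$ bounded i.i.d. terms of mean zero. Given the dates, the second has independent terms of mean zero. The moment conditions therefore give $\E Z_j=0$, $\E Z_j^2\ge cn$ and $\E Z_j^4\le Cn^2$.

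The $Z_j$ are i.i.d. and $J\to\infty$. By Lyapunov's theorem, $\sum_jZ_j/(J\,\E Z_1^2)^{1/2}$ is asymptotically standard normal. By Chebyshev's inequality, $\sum_jZ_j^2/(J\,\E Z_1^2)\to1$ in probability. In particular $\hat\theta_e-\theta_e=O_P(N^{-1/2})$, so $\sum_jn_j^2(\hat\theta_e-\theta_e)^2=O_P(n)=o_P(N)$. The triangle inequality now gives
\[
\frac{\hat\theta_e-\theta_e}{\widehat{se}}=\frac{\sum_jZ_j+o_P(\sqrt N)}{(\sum_jZ_j^2)^{1/2}+o_P(\sqrt N)},
\]
and the result follows because $J\,\E Z_1^2\ge cN$. \hfill$\square$

\end{document}
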